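# Hierarchical Federated Learning with Speed-Limited Mobility: The Optimal Rate on a Grid

Claude

*Autonomous unpublished manuscript*

**Abstract**—Vehicles that move between edge servers can speed up hierarchical federated learning (HFL) on heterogeneous data. We determine how large this gain can be for hierarchical federated averaging on a large grid of cells under a speed limit. For smooth convex losses and long training, the worst-case error after $T$ local updates is of order $(H/T)^{2/3}$, where $H$ is an effective aggregation period. With $\tau_e$ edge aggregations per cloud aggregation, parked vehicles give $H=\Theta(\tau_e)$. We prove that the optimum over all traffic of roughly uniform density is $H=\Theta(\log^{3/4}\tau_e)$, and we find its dependence on speed and density up to absolute constants. The lower bound uses one task for all routes and all per-epoch learning rates. It is attained by traffic in which street speeds vary on many length scales at once.

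## I. Introduction

In HFL, edge servers average the models of nearby devices every $\tau_l$ local updates, and a cloud server averages all models every $\tau_e$ edge rounds [3]. When the data are heterogeneous, the edge models drift apart between cloud aggregations. Chen et al. [1] observed that moving vehicles counteract this drift. They gave a convergence bound for their algorithm, Mob-HierFAVG, in terms of the differences $\Delta^{[j]}$ between edge and global gradients. In their simulations the gain grows with speed and then saturates. Their follow-up [2] treats Markov mobility. Both papers give only upper bounds, which leaves open how much mobility can achieve at a given speed.

Several related problems have been studied. An upper bound and route heuristics for decentralized learning with mobile clients on a grid are given in [4]. Gossip among agents whose positions are redrawn at every step is analyzed in [5]. Random grouping of static clients is shown to help HFL in [6]. For federated averaging without edge servers, a heterogeneity term of order $K^{-2/3}$ after $K$ rounds is known, with lower bounds for constant learning rates [7]–[9]. On fixed graphs, sums of powers of the mixing matrix describe the effect of noise [11], [12] and the bias [13]. To our knowledge, no earlier lower bound identifies the best rate over speed-limited routes.

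We solve this problem on a large grid with about $b$ vehicles per cell, where a vehicle needs at least $\ell$ edge rounds to cross a cell. Our contributions are the following.

- We prove that no routes and no per-epoch learning rates give an effective period of smaller order than

$$H=\tau_l\left(1+\frac{\min\{\tau_e,\ell\}}{\sqrt b}\,\log^{3/4}\Big(2+\frac{\tau_e}{\ell}\Big)\right).\tag{1}$$

- We construct traffic that attains (1) from any initial data distribution, without knowledge of the data.

- We show that spatially uniform traffic has an effective period of order at least $\tau_e^{1/4}$. We also show that a bound that sees mobility only through $\Delta^{[j]}$ cannot improve on linear growth in $\tau_e$.

The exponent has a short explanation. Trace an edge model back through the aggregations that formed it. If its ancestors spread at speed $\sigma_k$ on the $k$-th of $L\approx\log\tau_e$ time scales, that scale adds about $1/\sigma_k$ or more to the squared drift. The speed limit forces $\sum_k\sigma_k^2=O(1)$, so the squared drift is at least of order $L^{3/2}$. This constraint is the Markov convexity of the plane, due to Lee, Naor and Peres [14]. The matching traffic borrows the idea of layered shear flows [15], [16].

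Section II sets up the model, and Section III proves both bounds. Section IV draws their consequences, and Section V concludes.

## II. HFL Systems

There are $N=n^2$ edge servers, one for each cell of an $n\times n$ grid with wrap-around. There are $M=bN$ vehicles, with $b$ even and datasets of equal size. Vehicle $m$ has loss $f_m$, and the goal is to minimize $F=\frac1M\sum_m f_m$.

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line. Logarithms are to base 2.

### A. Mob-HierFAVG

A cloud epoch consists of $P=\tau_l\tau_e$ local updates. Training lasts $K$ epochs, so $T=KP$. We assume $\tau_l,\tau_e\ge2$ and use full gradients, as in the analysis of [1].

Within an epoch, let $A_j$ be the $M\times M$ matrix that averages over each cell at edge round $j$, and let $\Pi=\mathbf 1\mathbf 1^\top/M$. Stack the vehicle models as the rows of $w^t$. All rows of $w^0$ equal the current cloud model, and

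$$w^t=W_t\big(w^{t-1}-\eta\nabla f(w^{t-1})\big),\qquad 1\le t\le P.\tag{2}$$

Here row $m$ of $\nabla f(w)$ is $\nabla f_m(w_m)$. The mixing matrices are $W_{j\tau_l}=A_j$ for $1\le j<\tau_e$, $W_P=\Pi$, and $W_t=I$ otherwise. The learning rate $\eta\ge0$ may change between epochs. We write $w^{[k]}$ for the cloud model after $k$ epochs.

### B. Mobility and Data Distribution

Every cell initially holds $b$ vehicles. For an integer $\ell\ge1$, traffic is *admissible* if:

1. every cell holds between $b/2$ and $2b$ vehicles at every edge round;
2. every handover is to one of the four adjacent cells;
3. any two handovers of the same vehicle are at least $\ell$ edge rounds apart.

Thus $1/\ell$ is the speed limit in cells per edge round.

**Assumption 1.** Each $f_m$ is convex and $\beta$-smooth, and $\|\nabla f_m-\nabla F\|\le\delta$ everywhere. The loss $F$ attains its minimum $F^*$ at a point $w^*$ with $\|w^{[0]}-w^*\|\le R$.

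A *task* is a family of losses, in any dimension, and an initial model satisfying Assumption 1. The losses may depend arbitrarily on the initial positions, so the edge non-i.i.d. case of [1] is included. Our hard task also satisfies the Lipschitz assumption of [1], which our upper bound does not need.

## III. Convergence Analysis

### A. Definitions

For a matrix $X$ with $M$ rows, let $\|X\|_M^2=\frac1M\sum_m\|X_m\|^2$. Multiplying on the left by a doubly stochastic matrix or by $I-\Pi$ does not increase this norm.

**Definition 1.** For one epoch, let

$$S_t=\sum_{s=1}^tW_t\cdots W_s,\qquad G_j=\sum_{i=1}^jA_j\cdots A_i .$$

For a matrix $g$ whose $M$ rows sum to zero, define

$$D(g)^2=\frac1P\sum_{t=0}^{P-1}\|S_tg\|_M^2,\qquad h=D(I-\Pi),\qquad \gamma=\frac1{\tau_e}\sum_{j=0}^{\tau_e-1}\|G_j\|_M^2 .$$

We call $D(g)$ the *drift* caused by the gradient offsets $g$, and $h$ the *effective period* of the epoch.

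The matrix $S_t$ is nonnegative with row sums $t$. Hence $h\le P$ and $\|S_t(I-\Pi)\|_M^2=\|S_t\|_M^2-t^2/M$. If $t=j\tau_l+r<P$ with $0\le r<\tau_l$, then $S_t=\tau_lG_j+rI$. The mean of $r^2$ is at least $\tau_l^2/8$, so

$$\tau_l^2\Big(\frac18+\gamma-\frac{\tau_e^2}{M}\Big)\le h^2\le2\tau_l^2(1+\gamma).\tag{3}$$

We also write

$$\Gamma=\frac{\min\{\tau_e,\ell\}^2}{b}\log^{3/2}\Big(2+\frac{\tau_e}\ell\Big),\qquad
\varepsilon(h)=\Big(\frac{\beta\delta^2R^4h^2}{T^2}\Big)^{1/3},\qquad
\chi=\frac{(\delta+\beta R)^3}{\delta^2\beta R}.$$

In this notation, (1) reads $H=\tau_l(1+\sqrt\Gamma)$.

### B. From Drift to Error

We first show that drift cannot be avoided by tuning the learning rate.

**Proposition 1.** Let the rows of $g$ sum to zero and have norm at most $\delta$. Let $0<h_0\le P$ and $K\ge2000\chi P^2/h_0^2$. There is a task with $\nabla f_m-\nabla F=(g_m,0)$ that has the following property. If $D(g)\ge\delta h_0$ in every epoch, then for all learning rates, every convex combination $\hat w$ of $w^{[0]},\dots,w^{[K]}$ satisfies

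$$F(\hat w)-F^*\ge\varepsilon(h_0)/21 .$$

*Proof.* Put $r=R/4$, $\rho=\delta+\beta R$ and $\kappa=(\delta h_0/(6\beta rT))^{2/3}$. The condition on $K$ gives

$$\sqrt{2\kappa}\le\frac{\delta h_0}{10P\rho}\le\frac1{10}.\tag{4}$$

Let $\Phi(w)$ be the Huber loss, equal to $\beta\|w\|^2/2$ for $\|w\|\le r$ and to $\beta r\|w\|-\beta r^2/2$ otherwise. It is convex and $\beta$-smooth, with gradient $\beta r\theta(w)$, where $\theta(w)=w/\max\{\|w\|,r\}$. Write $w=(x,y)$ with $y$ scalar, and set

$$f_m(x,y)=\Phi(x,y)-(1-\kappa)\beta ry+\langle g_m,x\rangle,\qquad w^{[0]}=(0,4r).$$

The point $(0,(1-\kappa)r)$ minimizes $F$, so Assumption 1 holds. All gradients have norm at most $\rho$. Since $\Phi\ge\beta ry-\beta r^2/2$ and $F^*\le F(0,r)$,

$$F(x,y)-F^*\ge\kappa\beta r(y-r).\tag{5}$$

Consider an epoch that starts from $(x^0,y^0)$ with $y^0\ge r$, and let $\lambda=\|(x^0,y^0)\|$. Write $\theta=(\theta_x,\theta_y)$. Let $\alpha$ be the mean of $1-\theta_y(w_m^t)$ over all $m$ and $0\le t<P$. Then $\alpha\ge0$, and the epoch ends at

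$$y^P=y^0+\eta P\beta r(\alpha-\kappa).\tag{6}$$

Suppose that $y^P<y^0$, so that $\alpha<\kappa$. We show that $\eta$ must then be small.

Since $\|\theta_x\|^2\le2(1-\theta_y)$, the mean of $\|\theta_x\|^2$ is at most $2\kappa$. Every model in the epoch is within $\eta P\rho$ of the starting point, so $\|x_m^t\|\le(\lambda+\eta P\rho)\|\theta_x(w_m^t)\|$. Unrolling (2) and applying $I-\Pi$ gives

$$\eta\|S_tg\|_M\le\|x^t\|_M+\eta\beta r\sum_{s=0}^{P-1}\|\theta_x(w^s)\|_M .$$

Taking the root mean square over $t$ yields $\eta\delta h_0\le\sqrt{2\kappa}\,(\lambda+2\eta P\rho)$. By (4),

$$\eta\le\frac{5\sqrt{2\kappa}\,\lambda}{4\delta h_0},\qquad \eta P\rho\le\frac\lambda8 .$$

Some model in the epoch has $\theta_y>1-\kappa$, so its last coordinate is at least $\frac78(1-\kappa)\lambda$. Therefore $y^0\ge\frac78(1-\kappa)\lambda-\frac18\lambda\ge\frac23\lambda$, and $\eta\le3\sqrt\kappa\,y^0/(\delta h_0)$. Substituting into (6),

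$$y^P\ge y^0\Big(1-\frac{3\kappa^{3/2}P\beta r}{\delta h_0}\Big)=y^0\Big(1-\frac1{2K}\Big).$$

This inequality also holds when $y^P\ge y^0$. By induction, every cloud model has $y\ge4r(1-\frac1{2K})^K\ge2r$, and so does $\hat w$. By (5), its error is at least $\kappa\beta r^2\ge\varepsilon(h_0)/21$. ∎

The converse uses the standard perturbed-iterate argument [7], [10], with the gradient offsets frozen at the optimum.

**Proposition 2.** Fix a task and a constant learning rate $0<\eta\le1/(6\beta P)$. Let $g_m=\nabla f_m(w^*)$, and let $\bar D^2$ be the mean of $D(g)^2$ over the epochs. Then $\bar w=\frac1K\sum_{k<K}w^{[k]}$ satisfies

$$F(\bar w)-F^*\le C\Big(\frac{R^2}{\eta T}+\beta\eta^2\bar D^2\Big).\tag{7}$$

*Proof.* Let $u^t$ be the mean of the vehicle models. Put $e_t=F(u^t)-F^*$, $d_t=\|(I-\Pi)w^t\|_M$ and $E^t=\nabla f(w^t)-g$. Smoothness and convexity give

$$\|\nabla f_m(u)-g_m\|^2\le2\beta\big(f_m(u)-f_m(w^*)-\langle g_m,u-w^*\rangle\big).$$

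Hence $\|E^t\|_M^2\le2\beta^2d_t^2+4\beta e_t$. They also give

$$\langle\nabla f_m(w_m),u-w^*\rangle\ge f_m(u)-f_m(w^*)-\tfrac\beta2\|w_m-u\|^2 .$$

The step $u^{t+1}-u^t$ is $-\eta$ times the mean row of $E^t$, and $\eta\beta\le1/4$. Therefore

$$\|u^{t+1}-w^*\|^2\le\|u^t-w^*\|^2-\eta e_t+\tfrac32\eta\beta d_t^2 .$$

Let $\bar e$, $\bar d^2$ and $\bar E^2$ be the means of $e_t$, $d_t^2$ and $\|E^t\|_M^2$ over all $T$ iterations. Telescoping gives $\bar e\le R^2/(\eta T)+\frac32\beta\bar d^2$.

Within an epoch, unrolling (2) gives $d_t\le\eta\|S_tg\|_M+\eta\sum_{s<P}\|E^s\|_M$. Thus

$$\bar d^2\le2\eta^2\bar D^2+2\eta^2P^2\bar E^2\le2\eta^2\bar D^2+\frac{\bar d^2}9+\frac{2\bar e}{9\beta},$$

so $\beta\bar d^2\le\frac94\beta\eta^2\bar D^2+\bar e/4$. Together, these inequalities bound each of $\bar e$, $\beta\bar d^2$ and $\bar E^2/\beta$ by the right side of (7).

Finally, smoothness gives $e_0\le2e_t+\beta\|u^t-u^0\|^2$ within each epoch. The mean error of the cloud models is therefore at most $2\bar e+\beta\eta^2P^2\bar E^2$, and Jensen's inequality gives (7). ∎

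In view of (3), the main remaining step is to minimize $\gamma$ over admissible traffic.

### C. A Lower Bound for All Traffic

Fix one epoch of admissible traffic and let $J=\tau_e-1$. We reverse time, so that time $a\in\{0,\dots,J\}$ means edge round $J-a$. Round 0 is the start of the epoch.

Define a Markov chain on vehicles, called the *lineage*. The vehicle $Y_0$ is uniform. Given $Y_a$, let $X_a$ be its cell at time $a$, and choose $Y_{a+1}$ uniformly among the vehicles in that cell at time $a$. The transition matrix is $A_{J-a}$, so every $Y_a$ is uniform and

$$G_{J-a}(m,m')=\sum_{a'=a+1}^{J}\Pr(Y_{a'}=m'\mid Y_a=m).\tag{8}$$

We lift the path $X_a$ from the torus to $\mathbb Z^2$.

By changing vehicles, a lineage can exceed the speed limit. The first lemma shows that it gains only a constant factor in mean square.

**Lemma 1.** There is an absolute constant $C_0\ge1$ such that $\mathbb E[\|X_{a+s}-X_a\|^2\mid Y_a]\le C_0^2$ whenever $0\le s\le\ell$ and $a+s\le J$.

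*Proof.* Each vehicle has at most one handover in the window $[a,a+s]$. For each ordered pair of adjacent cells, list the handovers from the first to the second within the window in time order, breaking ties arbitrarily. Call the first $\lfloor b/16\rfloor$ of them *early* and the rest *late*.

Start from any time and state in the window. The next move of the lineage uses a specified handover with probability at most $2/b$. So it uses an early one with probability at most $4\cdot\frac b{16}\cdot\frac2b=\frac12$.

Suppose that the lineage enters a cell at time $a'$ by a late handover. At that time the cell holds $\sigma>b/16$ vehicles that stay until the window ends. Let $\phi_i$ be the number of vehicles in the cell at time $i$ that leave later in the window. Newcomers cannot leave, so exactly $\phi_i-\phi_{i+1}$ vehicles leave in the next step. The lineage therefore stays to the end of the window with probability at least

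$$\prod_{i=a'}^{a+s-1}\frac{\sigma+\phi_{i+1}}{\sigma+\phi_i}=\frac{\sigma}{\sigma+\phi_{a'}}\ge\frac1{32}.$$

From any state, the lineage thus makes at most one more move with probability at least $1/64$. By the strong Markov property, it makes $2k$ or more moves with probability at most $(63/64)^k$. ∎

Suppose now that $J\ge5\ell$, and put $q=\lfloor J/\ell\rfloor-1\ge4$. Fix an offset $a_0\in\{0,\dots,\ell-1\}$ and let $a_i=a_0+i\ell$ for $0\le i\le q$. Let $\mathcal F_i$ be the history up to time $a_i$, and define

$$V_{i,s}=\mathbb E\Big[\big\|X_{a_{i+s}}-\mathbb E[X_{a_{i+s}}\mid\mathcal F_i]\big\|^2\,\Big|\,\mathcal F_i\Big].$$

The next lemma is a form of the Markov convexity inequality of [14]. We include a proof for completeness.

**Lemma 2.** $\displaystyle\sum_{i\ge0,\ s\ge1,\ i+s\le q}s^{-3}\,\mathbb EV_{i,s}\le6C_0^2q$.

*Proof.* Let $\xi_k=X_{a_k}-X_{a_{k-1}}$, and let $\xi_{p,k}=\mathbb E[\xi_k\mid\mathcal F_p]-\mathbb E[\xi_k\mid\mathcal F_{p-1}]$ for $1\le p\le k$. Martingale differences are orthogonal, so

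$$\mathbb EV_{i,z-i}=\sum_{p=i+1}^{z}\mathbb E\Big\|\sum_{k=p}^z\xi_{p,k}\Big\|^2,\qquad \sum_{p\le k}\mathbb E\|\xi_{p,k}\|^2\le\mathbb E\|\xi_k\|^2\le C_0^2 .$$

Since $\sum_{i<p}(z-i)^{-3}\le\frac32(z-p+1)^{-2}$, the sum in the lemma is at most

$$\frac32\sum_{p=1}^q\sum_{z=p}^q\mathbb E\Big\|\frac1{z-p+1}\sum_{k=p}^z\xi_{p,k}\Big\|^2 .$$

Hardy's inequality states that $\sum_z(\frac1z\sum_{k\le z}x_k)^2\le4\sum_kx_k^2$. Applying it for each $p$ gives the bound $6\sum_{p\le k}\mathbb E\|\xi_{p,k}\|^2\le6C_0^2q$. ∎

**Lemma 3.** Every epoch of admissible traffic has $\gamma\ge c\Gamma$.

*Proof.* First suppose that $J<5\ell$. By Lemma 1, for $a'>a$ we have $\|X_{a'}-X_a\|\le8C_0$ with conditional probability at least $1/2$. On that event, the vehicle $Y_{a'}$ is within $8C_0+5$ of $X_a$ at time $a$. By (8), at least half of the total mass $j$ of each row of $G_j$ lies on at most $Cb$ vehicles. Cauchy–Schwarz gives $\|G_j\|_M^2\ge cj^2/b$, so $\gamma\ge c\tau_e^2/b\ge c\Gamma$.

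Now let $J\ge5\ell$ and $L=\lfloor\log(q/2)\rfloor$. Fix an index $0\le i\le q/2$ and a scale $t\in\{1,2,4,\dots,2^{L-1}\}$. Condition on $\mathcal F_i$, and put

$$\mu_s=\mathbb E[X_{a_{i+s}}\mid\mathcal F_i],\qquad \omega^2=1+\frac1t\sum_{s=t}^{2t-1}V_{i,s}.$$

Lemma 1 gives $\|\mu_{s+1}-\mu_s\|\le C_0$ and $1\le\omega\le3C_0t$.

Consider the terms of (8), with $a=a_i$, for which $a_{i+t}\le a'<a_{i+2t}$. Their total mass is $t\ell$. For $a_{i+s}\le a'<a_{i+s+1}$, the conditional mean of $\|X_{a'}-\mu_s\|^2$ is at most $2V_{i,s}+2C_0^2$. Averaged over $a'$, this is at most $2C_0^2\omega^2$. By Markov's inequality, at least half of the mass comes from the events

$$\|X_{a'}-\mu_s\|\le2C_0\omega.\tag{9}$$

We count the vehicles that can be $Y_{a'}$ in such an event. Place checkpoints at $s'=t,\,t+\lceil\omega\rceil,\dots$ below $2t$. There are at most $Ct/\omega$ of them. Between the last checkpoint $s'\le s$ and time $a'$, a vehicle moves at most $\lceil\omega\rceil$ cells, and $\mu$ moves at most $C_0\lceil\omega\rceil$. So the vehicle in (9) is within $C\omega$ of $\mu_{s'}$ at time $a_{i+s'}$.

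Each checkpoint thus accounts for at most $Cb\omega^2$ vehicles, which gives $Cbt\omega$ vehicles in total. By Cauchy–Schwarz, this part of the row has squared norm at least

$$\frac{(t\ell/2)^2}{Cbt\omega}=\frac{c\ell^2}{b}\cdot\frac t\omega.\tag{10}$$

Different scales use disjoint terms of (8), and all terms are nonnegative. Therefore the bounds (10) add over the $L$ scales.

Since $t^{-3}\le8s^{-3}$ for $s<2t$, Lemma 2 gives $\sum_i\sum_t\mathbb E(\omega/t)^2\le Cq$. The mean of $\mathbb E(\omega/t)^2$ over the pairs $(i,t)$ is thus at most $C/L$. By Jensen's inequality, the mean of $\mathbb E(t/\omega)$ is at least $c\sqrt L$. Because $Y_{a_i}$ is uniform, the mean of $\|G_{J-a_i}\|_M^2$ over $i$ is at least $c\ell^2L^{3/2}/b$.

As $a_0$ and $i$ vary, the times $a_i$ are distinct, and there are at least $\ell q/2\ge c\tau_e$ of them. Also $L\ge c\log(2+\tau_e/\ell)$. Hence $\gamma\ge c\Gamma$. ∎

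### D. Traffic That Attains the Bound

Assume that $n\ge4(1+\tau_e/\ell)$. In this subsection, $L$ is the least positive integer with $4^L\ge\tau_e/\ell$, so $2^{L+1}\le n$.

Split the vehicles of every cell into a northbound and a southbound *platoon*, each of size $b/2$. *Phase* $p\ge0$ of an epoch consists of the rounds $2p\ell\le j<2(p+1)\ell$. There are two kinds of move.

- At round $(2p+1)\ell$, all vehicles in row $y$ move $v_p(y)\in\{0,1\}$ cells east.
- At round $(2p+2)\ell$, every platoon moves one cell in its own direction.

Moves scheduled after round $\tau_e-1$ are omitted. Every cell always holds one platoon of each kind, and repeating the epoch gives admissible traffic.

We choose the shifts $v_p(y)$ at random. For $1\le k\le L$ and $0\le y<n$, let $\psi_k(y)=\lfloor y/2^k\rfloor\bmod2$. This colors the rows in stripes of width $2^k$. A *$k$-block* is the set of $4^k$ phases with a given value of $\lfloor p/4^k\rfloor$. Give every block an independent amplitude $Z_{k,\lfloor p/4^k\rfloor}$, uniform on $[-1,1]$, and put

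$$U_p(y)=\frac1{\sqrt L}\sum_{k=1}^LZ_{k,\lfloor p/4^k\rfloor}\,\psi_k(y).$$

Given the amplitudes, the $v_p(y)$ are independent Bernoulli variables with means $\varphi(U_p(y))$, where $\varphi(x)=1/(1+e^{-x})$.

Eastward moves do not change which vehicles share a cell. So $A_j$ equals a single projection $B_p$ throughout phase $p$. For $j$ in phase $i$, we therefore have the entrywise bound

$$G_j\le2\ell\sum_{s=0}^iB_i\cdots B_{i-s}.\tag{11}$$

Fix $i$. The products in (11) describe a lineage that starts in a uniform cell of phase $i$. At lag $s$, it chooses one of the two platoons in its cell of phase $i-s$ and follows that platoon back one phase. Its positions at the starts of phases satisfy

$$y_{s+1}=y_s+\epsilon_s,\qquad x_{s+1}=x_s-v_{i-s-1}(y_{s+1}).$$

Here the $\epsilon_s$ are independent uniform signs, independent of the shifts. Arguments of $v_p$ and $\psi_k$ are read modulo $n$.

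Run a second lineage $(x'_s,y'_s)$ from the same cell with independent signs. For $s\le s'$, let $\mathcal C_{s,s'}$ be the event that the first lineage at lag $s$ and the second at lag $s'$ choose the same platoon. Two independent uniform members of a platoon coincide with probability $2/b$, so (11) gives

$$\mathbb E\|G_j\|_M^2\le\frac{16\ell^2}{b}\sum_{0\le s\le s'\le i}\Pr(\mathcal C_{s,s'}).\tag{12}$$

To describe this event, follow the first lineage up to lag $s$ and its chosen platoon afterwards. The rows visited are $\hat y_r=y_r$ for $r\le s$, and $\hat y_r=y_s+(r-s)\epsilon_s$ for $r>s$. Since $2i<n$, wrap-around creates no coincidences, and $\mathcal C_{s,s'}$ implies

$$\hat y_{s'}=y'_{s'}\qquad\text{and}\qquad Q_{s,s'}:=\sum_{r=1}^{s'}\big[v_{i-r}(\hat y_r)-v_{i-r}(y'_r)\big]=0.\tag{13}$$

Call a $k$-block *good* if it lies within the phases $i-s,\dots,i-1$, and $\psi_k(y_r)=1$ and $\psi_k(y'_r)=0$ whenever $i-r$ belongs to it. Let $\nu_s$ be the length of the longest good block, or 1 if there is none. It depends only on the two vertical paths up to lag $s$.

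**Lemma 4.** $\mathbb E[1/\nu_s]\le C/(1+s)$.

*Proof.* We may assume $s\ge4$. Let $k_s$ be the largest integer with $4^{k_s}\le s$. Then $k_s\le L$. Fix $1\le k\le k_s$.

Every row is within distance $2^{k+1}$ of a full stripe of either color. Consider the event that a simple random walk started in that row lies in such a stripe at all times from $4^k$ to $2\cdot4^k$. Its probability is positive for each $k$, and Donsker's theorem bounds it away from zero as $k\to\infty$. So it is at least an absolute constant.

The lags $1,\dots,s$ contain at least $s/(2\cdot4^k)-2$ disjoint pairs of consecutive $k$-blocks. Given the two walks before a pair, the second block of the pair in lag order is good with probability at least $c$. Hence $\Pr(\nu_s<4^k)\le Ce^{-cs/4^k}$, and

$$\mathbb E[1/\nu_s]\le4^{-k_s}+C\sum_{k=1}^{k_s}4^{1-k}e^{-cs/4^k}\le C/s .\qquad∎$$

**Lemma 5.** Conditionally on the starting cell and all signs of both lineages, $\Pr(Q_{s,s'}=0)\le C\sqrt L/\nu_s$.

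*Proof.* The claim is trivial if there is no good block. Otherwise, take a good block of length $\nu=\nu_s$ and call its amplitude $Z$.

In (13), the only shifts whose laws depend on $Z$ are the $\nu$ variables $v_{i-r}(y_r)$ with $i-r$ in this block. Each occurs exactly once. Let $\Sigma$ be their sum. Condition on all other amplitudes and on all other shifts in (13). Then $Z$ is still uniform, and the event $Q_{s,s'}=0$ becomes $\Sigma=z$ for a fixed integer $z$.

Given $Z=\zeta$, the terms of $\Sigma$ are independent Bernoulli variables with means $p_r(\zeta)=\varphi(U_r^-+\zeta/\sqrt L)$, where $U_r^-$ is the contribution of the other amplitudes. Let $\Sigma_{-r}$ be the sum without term $r$. Then

$$\begin{aligned}
\frac{d}{d\zeta}\big[\Pr\nolimits_\zeta(\Sigma\ge z)+\Pr\nolimits_\zeta(\Sigma\ge z+1)\big]
&=\sum_rp_r'(\zeta)\Pr\nolimits_\zeta\big(\Sigma_{-r}\in\{z-1,z\}\big)\\
&\ge\Pr\nolimits_\zeta(\Sigma=z)\sum_rp_r'(\zeta).
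\end{aligned}$$

The integral of the left side over $[-1,1]$ is at most 2. Since $\varphi'(x)\ge e^{-|x|}/4$, we have $p_r'(\zeta)\ge e^{-|U_r^-|}/(4e\sqrt L)$ on this interval. Therefore

$$\frac12\int_{-1}^1\Pr\nolimits_\zeta(\Sigma=z)\,d\zeta\le\frac{4e\sqrt L}{\sum_re^{-|U_r^-|}}\le\frac{4e\sqrt L}{\nu^2}\sum_re^{|U_r^-|},$$

where the last step is Cauchy–Schwarz.

Each $U_r^-$ is a sum of at most $L$ independent symmetric variables bounded by $1/\sqrt L$. Hence $\mathbb Ee^{|U_r^-|}\le2\sqrt e$. Averaging over the other amplitudes and shifts proves the lemma. ∎

**Lemma 6.** Some choice of the shifts gives $\gamma\le C\Gamma$.

*Proof.* If $\tau_e<\ell$, no vehicle moves and $\gamma\le\tau_e^2/b\le\Gamma$. Suppose that $\tau_e\ge\ell$.

For $r\ge s$, the process $\epsilon_s(\hat y_r-y'_r)$ has independent increments equal to 0 or 2, each with probability $1/2$. Given the paths up to lag $s$, it therefore visits zero at most twice in expectation. By (13) and Lemmas 4 and 5,

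$$\sum_{s'=s}^{i}\Pr(\mathcal C_{s,s'})\le C\sqrt L\;\mathbb E[1/\nu_s]\le\frac{C\sqrt L}{1+s}.$$

Summing over $s\le i\le4^L$ in (12) gives $\mathbb E\gamma\le C\ell^2L^{3/2}/b\le C\Gamma$. Some realization is no worse than the mean. ∎

### E. Convergence

**Theorem 1.** There is an absolute constant $C_1$ with the following property. Let $H$ be given by (1), and suppose that

$$n\ge C_1\Big(1+\frac{\tau_e}{\ell}\Big),\qquad K\ge C_1\tau_e^2\Big(\chi+\Big\lceil\frac{N\ell}{\tau_e}\Big\rceil\Big).$$

(a) There is one task such that, for all admissible traffic and all per-epoch learning rates, every convex combination $\hat w$ of the cloud models satisfies

$$F(\hat w)-F^*\ge c\Big(\frac{\beta\delta^2R^4H^2}{T^2}\Big)^{1/3}.$$

(b) There are a constant learning rate and random admissible traffic, with exactly $b$ vehicles per cell, such that every task satisfies

$$\mathbb EF(\bar w)-F^*\le C\Big(\frac{\beta\delta^2R^4H^2}{T^2}\Big)^{1/3}.$$

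*Proof.* (a) The condition on $n$ gives $\tau_e^2/M\le\Gamma/C_1^2$. For large $C_1$, this is at most $\gamma/2$ by Lemma 3. Then (3) and Lemma 3 give $h\ge h_0:=cH$ in every epoch, with $c$ independent of $C_1$.

Apply Proposition 1 with $g=\delta(I-\Pi)$, for which $D(g)=\delta h$. Its condition on $K$ holds for large $C_1$, because $P/H\le\tau_e$.

(b) Regard each platoon as having $b/2$ labeled places. Assign the vehicles to the $M$ places by a uniformly random bijection. This step follows the random grouping idea of [6].

We first drive the vehicles to their places. Joining each vehicle's initial cell to its target cell gives a $b$-regular bipartite multigraph. By König's theorem, it splits into $b$ perfect matchings, each of which is a permutation of the cells. Odd–even transposition sort realizes any permutation of a path with $N$ vertices in $N$ rounds of disjoint adjacent swaps [17].

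Run the $b$ sorts in parallel along a Hamiltonian path of the grid, making one round of swaps every $\ell$ edge rounds. This keeps $b$ vehicles in every cell and takes $K_0=\lceil N\ell/\tau_e\rceil$ epochs. Afterwards, repeat the epoch of Lemma 6.

Let $g_m=\nabla f_m(w^*)$, so $\|g_m\|\le\delta$. During the first $K_0$ epochs, $D(g)\le P\delta$. At the start of each later epoch, the assignment of vehicles to places is uniform. If $\tilde g$ lists the rows of $g$ by place, then

$$\mathbb E[\tilde g\tilde g^\top]=\frac{\sum_m\|g_m\|^2}{M-1}(I-\Pi).$$

Hence $\mathbb ED(g)^2\le2\delta^2h^2\le C\delta^2H^2$, by (3) and Lemma 6. Since $P^2K_0/K\le\tau_l^2\le H^2$, we obtain $\mathbb E\bar D^2\le C\delta^2H^2$.

Take $\eta=(R^2/(\beta\delta^2H^2T))^{1/3}$. Then $(6\beta P\eta)^3\le216\chi\tau_e^2/K\le1$, and Proposition 2 gives the claim. ∎

Part (a) holds for each realization of the traffic and the learning rates. It therefore also covers random mobility, and controllers that choose routes and rates adaptively with full knowledge of the data.

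## IV. Consequences

Throughout this section, the conditions of Theorem 1 hold with $C_1$ sufficiently large.

### A. Simpler Traffic

Call admissible traffic *uniform* if every cell always holds $b$ vehicles and, in each round, the number leaving in each direction is the same for all cells.

**Corollary 1.** In each case below, there is a task on which every convex combination of the cloud models has error at least $c\,\varepsilon(h_0)$, for all per-epoch learning rates.

1. For parked vehicles, $h_0=\tau_l\tau_e$.
2. For uniform traffic with $\tau_e>5\ell$, $h_0=\tau_l\ell\,b^{-1/2}(\tau_e/\ell)^{1/4}$.

*Proof.* For parked vehicles, let $g_m=\delta$ in half of the cells and $g_m=-\delta$ in the other half, with zero in one leftover cell if $N$ is odd. Then $S_tg=tg$, so $D(g)\ge c\delta P$, and Proposition 1 applies.

For uniform traffic, the path $X_a$ has independent increments. Hence $V_{i,s}\le C_0^2s$, and $\omega\le C\sqrt t$ in (10). The largest scale alone gives $\gamma\ge c\ell^2\sqrt{\tau_e/\ell}/b$. We conclude as in Theorem 1(a). ∎

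The first bound is tight, by Proposition 2 and $D(g)\le P\delta$. The second shows that optimal traffic must vary from place to place when $\tau_e/\ell$ is large and $b$ is fixed.

### B. The Value of Speed

The number of updates needed to reach a small error is proportional to $H$. So the best gain over parked vehicles is of order $\tau_l\tau_e/H$, and (1) has three regimes.

- **Slow traffic.** If $\ell\ge\tau_e$, the gain is of order $\min\{\tau_e,\sqrt b\}$, however slowly the vehicles move. Lower speeds only lengthen the initial mixing.
- **Intermediate speeds.** If $\ell<\tau_e$, the second term of (1) is inversely proportional to the speed, up to the logarithm.
- **Saturation.** The period reaches its floor of order $\tau_l$ exactly when $\min\{\tau_e,\ell\}\log^{3/4}(2+\tau_e/\ell)=O(\sqrt b)$. Further speed then changes only constants.

This agrees qualitatively with the saturation reported in [1], although that four-cell network is too small for Theorem 1.

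### C. The Limit of Edge Gradient Differences

In [1], $\Delta^{[j]}$ is the average over edge servers of a bound on the difference between the edge and global gradients at round $j$. Take $g=\delta(I-\Pi)$ in Proposition 1. For any traffic with exactly $b$ vehicles per cell, every such difference has norm $\delta\sqrt{1/b-1/M}$ in every round.

For parked vehicles, $\|G_j\|_M^2=j^2/b$. By (3) and Proposition 1, there is then a task with these offsets on which their error is at least $c\,\varepsilon(\tau_l(1+\tau_e/\sqrt b))$. The same holds if all vehicles drive east together, since the matrices $A_j$ are unchanged. On this task, the traffic of Theorem 1(b) has identical values of $\Delta^{[j]}$ and expected error at most $C\varepsilon(H)$.

Consequently, a valid bound that depends on the traffic only through $\Delta^{[j]}$ must assign both an effective period linear in $\tau_e$. The true period of the second is of order $\log^{3/4}\tau_e$. The remaining gain comes from how the groups of vehicles change over time, which $\Delta^{[j]}$ does not record.

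## V. Conclusion

We have determined, up to absolute constants, the best worst-case rate of Mob-HierFAVG under a speed limit on a grid. At fixed speed and density, mobility can reduce the effective aggregation period from order $\tau_e$ to order $\log^{3/4}\tau_e$, and no further. The result assumes full gradients, long training, roughly uniform density, and a wrap-around grid too wide to cross in one cloud epoch. The optimal routes are designed, and we do not claim that ordinary traffic attains the rate. Small grids and short training horizons remain open.
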